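# Tight Stability Bounds for Learning with Non-Decomposable Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic stability gives generalization bounds that do not depend on the size of the model. Their optimal form is known when the loss is an average over examples: the generalization gap of a $\gamma$-stable algorithm is $O(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. Many training objectives are not averages, including contrastive losses with in-batch negatives and rank-weighted risks. Existing stability arguments either restrict such losses to interactions among a few examples, or lose a factor that grows polynomially with the batch or sample size. We prove that the optimal bound holds for every loss with bounded differences, even when all $n$ examples interact. It follows from an inequality of Hanson–Wright type for an arbitrary function of two samples, which assumes only bounds on mixed differences. As consequences, we obtain the dimension-free excess risk $O(\log(1/\delta)/n)$ for strongly convex non-decomposable objectives without smoothness, and bounds for contrastive learning that are uniform in the batch size.

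## 1 Introduction

A central task of learning theory is to explain why a model's training loss predicts its loss on new data. Stability explains this through the algorithm: a procedure that depends little on any one example cannot overfit much [3]. The approach covers regularized risk minimization and gradient methods [12], including problems in which uniform convergence fails [25].

The theory was developed for losses that average one term per example. In this work, we consider *non-decomposable* losses, which are arbitrary functions of the whole sample. Contrastive learning is a prominent case, since each example serves as a negative for all the others in its batch [6, 23]. The conditional value at risk is another, since the weight of an example depends on its rank in the sample.

For averages, the problem is now settled. Write $\ell_\delta=\log(1/\delta)$. Bousquet and Elisseeff [3] obtained a stability term $\gamma\sqrt{n\ell_\delta}$, which is vacuous in the common regime $\gamma\approx n^{-1/2}$. Feldman and Vondrák [8, 9] reduced the overhead to logarithmic factors, and Bousquet, Klochkov and Zhivotovskiy [4] reached $\gamma\ell_\delta\log n$. Nguyen-Cung and Nguyen [20] recently removed the last logarithm. Matching lower bounds are given in [7, 21].

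Much less is known beyond averages. The method of [4] has been extended to losses on pairs [18] and triplets [5]. For a loss computed on batches of size $m$, one can treat each batch as an example, but this multiplies the stability parameter by $m$. When the whole sample interacts, that reduction gives nothing. The sharp proofs need a sum whose $j$-th term is affected by the other examples only through the trained model. In a non-decomposable loss, the other examples also act on that term directly.

Other approaches handle such losses under different assumptions. Differential privacy implies generalization for all functions with bounded differences [1], but it excludes deterministic algorithms. Uniform bounds for nonlinear statistics [19] involve the complexity of the model class. The PAC-Bayes bounds of van Elst and Ghoshdastidar [26] for the SimCLR loss involve a divergence from a prior. Second-order concentration inequalities [10] require control of all second differences, which stability does not provide.

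| Result | Losses covered | Stability term |
|---|---|---|
| Argument of [3] | bounded differences | $\gamma\sqrt{n\ell_\delta}$ |
| Bousquet et al. [4] | averages | $\gamma\ell_\delta\log n$ |
| Lei et al. [18] | averages over pairs | $\gamma\ell_\delta\log n$ |
| Nguyen-Cung and Nguyen [20] | averages | $\gamma\ell_\delta$ |
| [20] applied to batches | batches of size $m$ | $m\gamma\ell_\delta$ |
| **Corollary 1 (this work)** | **bounded differences** | $\gamma\ell_\delta$ |

*Table 1: Stability terms in high-probability bounds, up to constants. Each bound also has a sampling term. The first row follows from McDiarmid's inequality, since replacing one example changes the gap by at most $\gamma+O(1/n)$.*

### Motivation and contributions

We ask whether the optimal stability bound depends on the additive form of the loss, and we show that it does not.

The main step is an identity that writes the effect of training and evaluating on the same sample as a mixture over random splits. In each split, one part of the sample is frozen. The examples in the other part enter the loss one at a time, so they no longer interact through it. An inequality for sums then applies to each split, and the resulting bounds add up with no logarithmic loss.

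This gives three results:

1. the optimal generalization bound for all losses with bounded differences;
2. a Hanson–Wright inequality for arbitrary functions with bounded mixed differences;
3. fast rates for strongly convex non-decomposable objectives.

Section 2 sets up the problem. Section 3 states and proves the results and applies them to contrastive losses. Section 4 treats tightness, and Section 5 discusses limitations.

## 2 Preliminaries

We first define stability for a general loss, and then collect the standard inequalities used in the proofs.

### 2.1 Learning with non-decomposable losses

**Data and loss.** Let $S=(Z_1,\dots,Z_n)\in\mathcal Z^n$ have independent coordinates, and let $S'$ be an independent copy. A loss assigns a number $\widehat L(w,t)$ to a model $w\in\mathcal W$ and a dataset $t\in\mathcal Z^n$. The population loss is $L(w)=\mathbb E\,\widehat L(w,S')$. An algorithm maps a dataset $s$ to a model $w_s$. All real-valued functions of the data are assumed bounded and measurable.

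**Stability.** Two datasets are *neighbors* if they differ in at most one coordinate. For $h:\mathcal Z^n\to\mathbb R$, define
$$\|h\|_\Delta=n\sup_{t,t'\text{ neighbors}}|h(t)-h(t')|.$$

**Definition 1 (stability).** The algorithm is $\gamma$-stable if $\|\widehat L(w_s,\cdot)-\widehat L(w_{s'},\cdot)\|_\Delta\le\gamma$ for all neighbors $s,s'$.

**Remark 1.** If $\widehat L(w,t)=\frac1n\sum_j\ell(w,t_j)$, the seminorm in Definition 1 is the oscillation of $\ell(w_s,\cdot)-\ell(w_{s'},\cdot)$. Classical uniform stability with parameter $\gamma/2$ therefore implies Definition 1. Section 4 shows that the supremum norm of $\widehat L(w_s,\cdot)-\widehat L(w_{s'},\cdot)$ cannot be used in its place.

**The interaction term.** It is convenient to give the training and evaluation samples separate arguments.

**Definition 2 (bounded mixed differences).** A function $F:\mathcal Z^n\times\mathcal Z^n\to\mathbb R$ has mixed differences bounded by the nonnegative matrix $B=(b_{ij})$ if
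$$|F(s,t)-F(s',t)-F(s,t')+F(s',t')|\le b_{ij}$$
whenever $s,s'$ differ only in coordinate $i$ and $t,t'$ differ only in coordinate $j$.

With $\mathbb E'$ denoting expectation over $S'$, the *interaction term* of $F$ is
$$\Gamma=F(S,S)-\mathbb E'F(S,S')-\mathbb E'F(S',S)+\mathbb EF(S,S').$$
For $F(s,t)=\widehat L(w_s,t)$, Definition 1 is Definition 2 with $b_{ij}=\gamma/n$. Moreover,
$$\widehat L(w_S,S)-L(w_S)=\Gamma+\bar F(S)-\mathbb E\bar F(S),\qquad \bar F(t)=\mathbb E'\widehat L(w_{S'},t).\tag{1}$$
The function $\bar F$ does not depend on $S$, so classical concentration applies to it. Our task is to bound $\Gamma$.

### 2.2 Concentration inequalities

**Notation.** We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for random variables and $\|v\|$ for the Euclidean norm. The Frobenius and operator norms of a matrix are $\|A\|_F$ and $\|A\|_{\rm op}$. The vector $\varepsilon$ consists of independent uniform signs. A standard exponential variable $E$ satisfies $\|E\|_q\le q$ for $q\ge1$.

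**Theorem 1 (bounded differences; [2], Theorems 6.2 and 6.7).** *Let $V$ be a function of independent random variables, and let $r>0$.*

*(a) If changing variable $i$ changes $V$ by at most $c_i$, then $\mathbb P(V-\mathbb EV>r)\le\exp(-2r^2/\sum_ic_i^2)$.*

*(b) Let $V_i$ be the infimum of $V$ over variable $i$. If $\sum_i(V-V_i)^2\le v$ everywhere, then $\mathbb P(V-\mathbb EV>r)\le\exp(-r^2/(2v))$.*

Part (a) is McDiarmid's inequality. We use three further facts from [2].

- **Efron–Stein.** Under the hypothesis of (a), $\operatorname{Var}V\le\frac14\sum_ic_i^2$.
- **Harris.** For decreasing events $E_1,\dots,E_r$ of independent bits, $\mathbb P(\bigcap_iE_i)\ge\prod_i\mathbb P(E_i)$.
- **Contraction.** If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$ and $T\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{c\in T}\sum_j\varepsilon_j\varphi(c_j)\le\mathbb E\sup_{c\in T}\sum_j\varepsilon_jc_j$.

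## 3 Stability Bounds for Non-Decomposable Losses

We prove two bounds on the interaction term, derive excess risk bounds for convex objectives, and then verify the assumptions for contrastive losses.

### 3.1 Bounds on the Generalization Gap

The first bound suffices for uniform stability. The second refines it when the mixed differences are uneven.

#### 3.1.1 First bound

**Theorem 2 (bounded mixed differences inequality).** *If $F$ has mixed differences bounded by $B$, then for every $p\ge2$,*
$$\|\Gamma\|_p\le\tfrac72\operatorname{tr}B+48\,p\,\|B\|_F .$$

**Corollary 1 (generalization of stable algorithms).** *Suppose that the algorithm is $\gamma$-stable and that $\|\bar F\|_\Delta\le M$. The latter holds in particular if $\|\widehat L(w,\cdot)\|_\Delta\le M$ for every $w$. Then, for $p\ge2$,*
$$\|\widehat L(w_S,S)-L(w_S)\|_p\le50\gamma p+M\sqrt{p/(2n)}.$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
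$$|\widehat L(w_S,S)-L(w_S)|\le136\,\gamma\log\frac8\delta+M\sqrt{\frac{\log(4/\delta)}{2n}}.$$

We prove Theorem 2 by passing to the discrete cube, decomposing over random splits, and bounding each split. The passage to the cube uses two copies of the sample, as Nguyen-Cung and Nguyen [20] do for averages.

We identify a function $K$ on $\{\pm1\}^n\times\{\pm1\}^n$ with its multilinear extension. Setting a coordinate to zero then amounts to averaging over it. The symbols $\partial_i$ and $\partial'_j$ denote derivatives in the first and second argument. Call $K$ *admissible* if, throughout $[-1,1]^n\times[-1,1]^n$,
$$K(x,0)=K(0,y)=0,\qquad|\partial_i\partial'_jK(x,y)|\le b_{ij}.$$

**Lemma 1 (reduction to the cube).** *We have $|\mathbb EF(S,S)-\mathbb EF(S,S')|\le\frac12\operatorname{tr}B$, and*
$$\|\Gamma\|_p\le\tfrac12\operatorname{tr}B+\sup_{K\text{ admissible}}\|K(\varepsilon,\varepsilon)\|_p .$$

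*Proof.* Let $T_j=(Z_1,\dots,Z_j,Z'_{j+1},\dots,Z'_n)$, and let $S^j$ be $S$ with $Z_j$ replaced by $Z'_j$. Exchanging $Z_j$ and $Z_j'$ maps $(S,T_j,T_{j-1})$ to $(S^j,T_{j-1},T_j)$. Hence
$$\mathbb E[F(S,T_j)-F(S,T_{j-1})]=\tfrac12\mathbb E[F(S,T_j)-F(S,T_{j-1})-F(S^j,T_j)+F(S^j,T_{j-1})].$$
The right side is at most $b_{jj}/2$ in absolute value. Summing over $j$ proves the first claim. Together with Jensen's inequality, it gives
$$\|\Gamma\|_p\le\tfrac12\operatorname{tr}B+\|F(S,S)-F(S,S')-F(S',S)+F(S',S')\|_p .$$

Take independent copies $(Z_i^{+1})_i$ and $(Z_i^{-1})_i$ of $S$, and put $Z^x=(Z_i^{x_i})_i$ for $x\in\{\pm1\}^n$. Then $(Z^\varepsilon,Z^{-\varepsilon})$ has the law of $(S,S')$. The variable in the last norm therefore has the law of $K(\varepsilon,\varepsilon)$, where
$$K(x,y)=F(Z^x,Z^y)-F(Z^x,Z^{-y})-F(Z^{-x},Z^y)+F(Z^{-x},Z^{-y}).$$
Condition on the two copies. The function $K$ is odd in $x$ and odd in $y$, so it vanishes when either argument is zero. Each of its four terms contributes at most $b_{ij}/4$ to $|\partial_i\partial'_jK|$ at the vertices, and hence everywhere by multilinearity. Thus $K$ is admissible. ∎

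Next we reduce $K(x,x)$ to sums. Say that functions $f_1,\dots,f_k$ on $\{\pm1\}^k$ are *controlled by* a nonnegative matrix $A$ with zero diagonal if flipping $x_i$ changes $f_j$ by at most $2a_{ji}$. In particular, $f_j$ does not depend on $x_j$.

For $R\subseteq[n]$, let $x_R$ be $x$ with the coordinates outside $R$ set to zero, and write $x_{-j}=x_{[n]\setminus\{j\}}$. For $U\subseteq[n]$, $R=[n]\setminus U$ and $j\in U$, define
$$f_j^U(x)=\partial'_jK(x_{-j},x_R)-\partial'_jK(x_R,x_R),\qquad g_j^U(x)=\partial_jK(x_R,x_{-j})-\partial_jK(x_R,x_R),$$
and set
$$X_U(x)=\sum_{j\in U}x_jf_j^U(x),\qquad Y_U(x)=\sum_{j\in U}x_jg_j^U(x).$$
Let $B^\circ_U$ be the $U\times U$ submatrix of $B$ with its diagonal set to zero. Let $\mathbb E_\eta$ denote expectation over a set $U$ that contains each index independently with probability $\eta$.

**Lemma 2 (decomposition over random splits).** *For admissible $K$ and every $x\in\{\pm1\}^n$,*
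$$\Big|K(x,x)-\int_0^1\mathbb E_\eta\big[X_U(x)+Y_U(x)\big]\frac{d\eta}{\eta}\Big|\le3\operatorname{tr}B .$$
*For fixed $U$ and $x_R$, the functions $f_j^U$ and $g_j^U$ of the remaining signs have mean zero. The two families are controlled by $(B_U^\circ)^\top$ and $B_U^\circ$, respectively.*

*Proof.* Fix $x$ and define
$$\theta(U)=K(x,x)-K(x,x_R)-K(x_R,x)+K(x_R,x_R).$$
Then $\theta(\emptyset)=0$ and $\theta([n])=K(x,x)$. Differentiating the polynomial $\eta\mapsto\mathbb E_\eta\theta(U)$, as in Owen's formula for the Shapley value [22], gives
$$K(x,x)=\int_0^1\mathbb E_\eta\sum_{j\in U}\big[\theta(U)-\theta(U\setminus\{j\})\big]\frac{d\eta}\eta .$$
For $j\in U$, multilinearity and $x_j^2=1$ give
$$\begin{aligned}\theta(U)-\theta(U\setminus\{j\})={}&x_j\big[\partial'_jK(x,x_R)-\partial'_jK(x_R,x_R)\big]\\&+x_j\big[\partial_jK(x_R,x)-\partial_jK(x_R,x_R)\big]-\partial_j\partial'_jK(x_R,x_R).\end{aligned}$$
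Replacing $x$ by $x_{-j}$ changes each bracket by at most $b_{jj}$. The increment thus differs from $x_jf_j^U+x_jg_j^U$ by at most $3b_{jj}$. Since $\mathbb E_\eta\sum_{j\in U}b_{jj}=\eta\operatorname{tr}B$, the first claim follows.

Now fix $U$ and $x_R$. The signs indexed by $U$ enter $f_j^U$ only through the first argument of $\partial'_jK(x_{-j},x_R)$. Averaging over them turns this argument into $x_R$, so $f_j^U$ has mean zero. It does not depend on $x_j$, and flipping $x_i$ for $i\in U\setminus\{j\}$ changes it by at most $2b_{ij}$. The argument for $g_j^U$ is symmetric. ∎

Lemmas 1 and 2, with Minkowski's inequality, yield
$$\|\Gamma\|_p\le\tfrac72\operatorname{tr}B+\sup_{K\text{ admissible}}\int_0^1\mathbb E_\eta\big[\|X_U(\varepsilon)\|_p+\|Y_U(\varepsilon)\|_p\big]\frac{d\eta}\eta .\tag2$$

It remains to bound controlled sums. For equal weights, Lemma 4 below is, up to constants, the inequality of [20] on the cube. We give a full proof because we need general weights. It counts fixed points of a random map, a device for which we claim no novelty, and uses the live-edge argument of Kempe, Kleinberg and Tardos [13].

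**Lemma 3 (exponential bound for controlled sums).** *If $f_1,\dots,f_k$ are controlled by $A$ and $\|A\|_{\rm op}\le1/8$, then*
$$\mathbb E\exp\Big(\sum_j\varepsilon_jf_j(\varepsilon)-\frac12\sum_jf_j(\varepsilon)^2\Big)\le\exp\big(16\|A\|_F^2\big).$$

*Proof.* Let $\xi_1,\dots,\xi_k$ be independent with distribution function $\sigma(u)=1/(1+e^{-u})$. Call $x\in\{\pm1\}^k$ a *fixed point* if all the margins $M_j(x)=x_j(2f_j(x)+\xi_j)$ are positive. Then
$$\mathbb P(x\text{ is a fixed point})=\prod_j\frac{e^{x_jf_j(x)}}{2\cosh f_j(x)}.$$
Since $\cosh u\le e^{u^2/2}$, the expectation in the lemma is at most $\sum_x\mathbb P(x\text{ is a fixed point})$. The events "$x$ is the only fixed point" are disjoint. It therefore suffices to show, for each $x$, that
$$\mathbb P(x\text{ is the only fixed point}\mid x\text{ is a fixed point})\ge e^{-16\|A\|_F^2}.\tag3$$

Put $W=4A$ and $w_j(D)=\sum_{i\in D}w_{ji}$. Call a nonempty set $D$ *closed* for a vector $(M_j)$ if $M_j\le w_j(D)$ for all $j\in D$. Suppose that $y\neq x$ is also a fixed point, and let $D$ be the set where $x$ and $y$ differ. For $j\in D$,
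$$M_j(x)\le M_j(x)+M_j(y)=2x_j\big(f_j(x)-f_j(y)\big)\le w_j(D).$$
So $D$ is closed for the margins of $x$.

Given that $x$ is a fixed point, its margins are independent. With $c=2x_jf_j(x)$, the conditional probability that $M_j(x)>u$ is $\sigma(c-u)/\sigma(c)\ge e^{-u}$ for $u\ge0$. Increasing the margins can only remove closed sets. Hence the left side of (3) is at least the probability $\pi$ that independent standard exponential variables $M_1,\dots,M_k$ have no closed set.

Consider a random directed graph in which each arc $j\to i$ is present independently with probability $1-e^{-w_{ji}}$. We claim that $\pi$ is the probability that this graph is acyclic. Starting from $D_0=[k]$, compare the two recursions
$$D_{r+1}=\{j\in D_r:M_j\le w_j(D_r)\},\qquad D_{r+1}=\{j\in D_r:j\text{ has an arc into }D_r\}.$$
The first reaches the empty set exactly when there is no closed set. The second does so exactly when the graph is acyclic. Fix a decreasing chain $(D_r)$. In both models, the events tested for an index $j$ are nested in $r$ and have probabilities $1-e^{-w_j(D_r)}$, and they are independent across $j$. Both recursions thus follow this chain with the same probability, which proves the claim.

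For a directed cycle $C$, let $w(C)$ be the product of its weights. Cycles have length at least two and $\|W\|_{\rm op}\le\frac12$, so $w(C)\le\frac14$. Using $\operatorname{tr}W^l\le\|W\|_F^2\|W\|_{\rm op}^{l-2}$,
$$\sum_Cw(C)\le\sum_{l\ge2}\frac{\operatorname{tr}W^l}{l}\le\|W\|_F^2\sum_{l\ge2}\frac{2^{2-l}}l\le\frac45\|W\|_F^2 .$$
Harris's inequality and the bound $1-u\ge e^{-5u/4}$ on $[0,\frac14]$ now give
$$\pi\ge\prod_C(1-w(C))\ge e^{-\|W\|_F^2},$$
which is (3). ∎

**Lemma 4 (moments of controlled sums).** *Let $f_1,\dots,f_k$ have mean zero and be controlled by $A$. Then $X=\sum_j\varepsilon_jf_j(\varepsilon)$ satisfies, for $p\ge2$,*
$$\|X\|_p\le14\big(\sqrt p\,\|A\|_F+p\|A\|_{\rm op}\big)\le24\,p\,\|A\|_F .$$

*Proof.* Write $a=\|A\|_F$ and $b=\|A\|_{\rm op}$, and assume $A\ne0$. Let $V(x)=(\sum_jf_j(x)^2)^{1/2}$. The Efron–Stein bound gives $\mathbb EV\le a$.

If $V(x)>0$, put $v_j=|f_j(x)|/V(x)$. By Cauchy–Schwarz, flipping $x_i$ decreases $V$ by at most $2(A^\top v)_i$. The squared decreases therefore sum to at most $4b^2$. By Theorem 1(b), for $u>0$ we have $V^2\le2a^2+16b^2u$ with probability at least $1-e^{-u}$.

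Set $\lambda=(8b+4a/\sqrt u)^{-1}$. Apply Lemma 3 to the families $(\lambda f_j)$ and $(-\lambda f_j)$, and use Markov's inequality. With probability at least $1-3e^{-u}$,
$$|X|\le\frac\lambda2V^2+16\lambda a^2+\frac u\lambda\le17\lambda a^2+8\lambda b^2u+\frac u\lambda\le9\,(a\sqrt u+bu).$$
So $|X|$ is stochastically dominated by $9(a\sqrt H+bH)$, where $H=\log3+E$. Since $\|H\|_p\le1.55p$, the first inequality follows. The second uses $b\le a$ and $\sqrt p\le p/\sqrt2$. ∎

*Proof of Theorem 2.* Fix $U$ and condition on $\varepsilon_R$. By Lemmas 2 and 4, both $\|X_U(\varepsilon)\|_p$ and $\|Y_U(\varepsilon)\|_p$ are at most $24p\|B_U^\circ\|_F$. An off-diagonal entry of $B$ is retained with probability $\eta^2$, so
$$\mathbb E_\eta\|B^\circ_U\|_F\le\eta\|B\|_F .\tag4$$
This factor $\eta$ cancels the weight $1/\eta$ in (2), and the theorem follows. ∎

*Proof of Corollary 1.* For $b_{ij}=\gamma/n$ we have $\operatorname{tr}B=\|B\|_F=\gamma$, so $\|\Gamma\|_p\le50\gamma p$. By Theorem 1(a),
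$$\mathbb P(|\bar F(S)-\mathbb E\bar F(S)|>r)\le2e^{-2nr^2/M^2}.$$
This deviation is thus dominated by $M\sqrt{(\log2+E)/(2n)}$, whose $L^p$ norm is at most $M\sqrt{p/(2n)}$. With (1), this proves the moment bound.

For the tail bound, take $p=\log(8/\delta)$. By Markov's inequality, $|\Gamma|\le50e\gamma p\le136\gamma p$ except with probability $\delta/8$. Apply the last display at level $\delta/2$ and take a union bound. ∎

#### 3.1.2 Second bound

For a bilinear $F$, the Hanson–Wright inequality [11] multiplies $p$ by the operator norm only. The same holds for every $F$.

**Theorem 3 (Hanson–Wright inequality for mixed differences).** *If $F$ has mixed differences bounded by $B$, then for every $p\ge2$,*
$$\|\Gamma\|_p\le\tfrac72\operatorname{tr}B+150\sqrt p\,\|B\|_F+60\,p\,\|B\|_{\rm op}.$$

**Remark 2.** Suppose that the data form $k$ equal groups, with $b_{ij}=\gamma/n$ within groups and $b_{ij}=0$ across them. This occurs when separate models are trained and evaluated on separate tasks. Theorem 2 gives $O(\gamma(1+p/\sqrt k))$, whereas Theorem 3 gives $O(\gamma(1+p/k))$.

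Lemma 4 is not enough here, because the operator norm of $B_U^\circ$ need not shrink like a power of $\eta$. We replace it by a quantity that does. For a nonnegative matrix $A$, let
$$\kappa_p(A)=\max\big\{\|A^\top v\|:\ 0\le v_j\le1\text{ for all }j,\ \|v\|^2\le p\big\}.$$
Norms of this kind appear in Latała's estimates for Rademacher chaos [16].

**Lemma 5 (removing heavy rows).** *Under the hypotheses of Lemma 4, $\|X\|_p\le15\sqrt p\,(\|A\|_F+\kappa_p(A))$.*

*Proof.* Write $\kappa=\kappa_p(A)$. The function
$$\Psi(u)=\sum_{j,l}(AA^\top)_{jl}\sqrt{u_ju_l}$$
is concave on nonnegative vectors, since its coefficients are nonnegative. Its maximum over $\{u\in[0,1]^k:\sum_ju_j\le p\}$ is $\kappa^2$. Let $u^*$ be a maximizer and put $D=\{j:u^*_j=1\}$. Then $|D|\le p$ and $\|A^\top\mathbf 1_D\|\le\kappa$.

Let $v$ be a nonnegative unit vector supported outside $D$. For small $r>0$, the vector with entries $(1-r)u^*_j+rp\,v_j^2$ is feasible. Concavity gives
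$$\kappa^2\ge(1-r)\kappa^2+rp\|A^\top v\|^2.$$
A nonnegative matrix attains its operator norm on a nonnegative vector. Hence $A$, with its rows in $D$ set to zero, has operator norm at most $\kappa/\sqrt p$. Lemma 4 yields
$$\Big\|\sum_{j\notin D}\varepsilon_jf_j\Big\|_p\le14\sqrt p\,(\|A\|_F+\kappa).$$

The remaining sum is bounded in absolute value by $Q=\sum_{j\in D}|f_j|$. By Cauchy–Schwarz and Efron–Stein, $\mathbb EQ\le\sqrt p\,\|A\|_F$. Flipping sign $i$ changes $Q$ by at most $2(A^\top\mathbf 1_D)_i$. By Theorem 1(a), $(Q-\mathbb EQ)_+$ is dominated by $\kappa\sqrt{2E}$. Thus $\|Q\|_p\le\sqrt p\,(\|A\|_F+\kappa)$, and the two bounds add up to the claim. ∎

The next lemma uses symmetrization and contraction, as Rudelson and Vershynin [24] do for the cut norm of a random submatrix.

**Lemma 6 (sampling rows).** *Let $A$ be nonnegative, and let $A_U$ be $A$ with the rows outside $U$ set to zero. Then*
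$$\mathbb E_\eta\,\kappa_p(A_U)\le\sqrt\eta\,\big(\sqrt p\,\|A\|_{\rm op}+2\|A\|_F\big).$$

*Proof.* Assume $A\neq0$ and $\eta>0$. Let $a_j$ be the rows of $A$, and let $\chi_j$ indicate that $j\in U$. For $r>0$, put
$$\varphi(z)=\max_{0\le v\le1}\Big(vz-\frac{v^2}{2r}\Big).$$
This function is $1$-Lipschitz and satisfies $0\le\varphi(z)\le rz^2/2$. Writing the Euclidean norm as a supremum over $\|y\|\le1$,
$$\kappa_p(A_U)\le\frac p{2r}+\sup_y\sum_j\chi_j\varphi(\langle a_j,y\rangle)\le\frac p{2r}+\frac{\eta r}2\|A\|_{\rm op}^2+\sup_y\sum_j(\chi_j-\eta)\varphi(\langle a_j,y\rangle).$$
By symmetrization and contraction, the last supremum has expectation at most
$$2\,\mathbb E\sup_y\sum_j\varepsilon_j\varphi(\chi_j\langle a_j,y\rangle)\le2\,\mathbb E\Big\|\sum_j\varepsilon_j\chi_ja_j\Big\|\le2\sqrt\eta\,\|A\|_F .$$
Choosing $r=\sqrt{p/\eta}\,/\|A\|_{\rm op}$ completes the proof. ∎

*Proof of Theorem 3.* The quantity $\kappa_p$ is monotone in the entries of a nonnegative matrix. Apply Lemma 5 conditionally on $\varepsilon_R$, followed by (4) and Lemma 6 with $A=B^\top$. This gives
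$$\mathbb E_\eta\|X_U(\varepsilon)\|_p\le15\sqrt p\,\Big((\eta+2\sqrt\eta)\|B\|_F+\sqrt{\eta p}\,\|B\|_{\rm op}\Big).$$
The integral of the right side against $d\eta/\eta$ is $75\sqrt p\,\|B\|_F+30p\|B\|_{\rm op}$. The same bound holds for $Y_U$, with $A=B$. Substituting both into (2) proves the theorem. ∎

### 3.2 Bound on the Excess Risk

For strongly convex Lipschitz averages, Klochkov and Zhivotovskiy [14] used stability to obtain an excess risk of order $\log n\log(1/\delta)/n$. Following their strategy of centering at the population minimizer, we obtain the rate $\log(1/\delta)/n$ for non-decomposable objectives.

**Theorem 4 (fast rate).** *Let $\mathcal W\subset\mathbb R^d$ be compact and convex. Suppose that each $\widehat L(\cdot,t)$ is continuous and $\lambda$-strongly convex, and that $\widehat L(\cdot,t)-\widehat L(\cdot,t')$ is $(G/n)$-Lipschitz for all neighbors $t,t'$. Let $w_S$ minimize $\widehat L(\cdot,S)$ over $\mathcal W$. With probability at least $1-\delta$,*
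$$L(w_S)-\min_{\mathcal W}L\le\frac{137\,G^2\log(8/\delta)}{\lambda n}.$$

**Remark 3.** Suppose that the loss is only convex and that $\|w\|\le\rho$ on $\mathcal W$. Apply the theorem after adding $\frac\lambda2\|w\|^2$, with $\lambda=(G/\rho)\sqrt{274\log(8/\delta)/n}$. The regularizer costs at most $\lambda\rho^2/2$, so the excess risk is at most $17G\rho\sqrt{\log(8/\delta)/n}$. Neither bound involves the dimension, smoothness, or the number of interacting examples.

*Proof.* For neighbors $s,s'$, strong convexity gives
$$\lambda\|w_s-w_{s'}\|^2\le\big[\widehat L(w_{s'},s)-\widehat L(w_s,s)\big]+\big[\widehat L(w_s,s')-\widehat L(w_{s'},s')\big]\le\frac Gn\|w_s-w_{s'}\|.$$
Hence $\|w_s-w_{s'}\|\le G/(\lambda n)$, and the algorithm is $\gamma$-stable with $\gamma=G^2/(\lambda n)$.

Let $w^*$ minimize $L$, and consider the centered loss $\widehat L(w,t)-\widehat L(w^*,t)$. It has the same stability parameter, and its training value at $w_S$ is nonpositive. The first claim of Lemma 1 gives $\mathbb EL(w_S)-L(w^*)\le\gamma/2$. By strong convexity of $L$, $\mathbb E\|w_S-w^*\|\le\sqrt{\gamma/\lambda}$. The function $\bar F$ of the centered loss therefore satisfies
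$$\|\bar F\|_\Delta\le G\sqrt{\gamma/\lambda}=\gamma\sqrt n.$$
Corollary 1 bounds the excess risk by $136\gamma\log(8/\delta)+\gamma\sqrt{\log(4/\delta)/2}$, which is at most $137\gamma\log(8/\delta)$. ∎

### 3.3 Bound for Contrastive Losses

Let each example be a pair of views. Partition $[n]$ into fixed batches of size $m\ge2$, and let $I(i)$ be the batch containing $i$. A model $q=(q^+,q^-)$ consists of a positive score $q^+:\mathcal Z\to[-1,1]$ and a negative score $q^-:\mathcal Z^2\to[-1,1]$, such as cosine similarities of embedded views. At temperature $\tau$, set $u_{ii}=q^+(t_i)/\tau$ and $u_{ij}=q^-(t_i,t_j)/\tau$ for $j\ne i$. The InfoNCE loss with in-batch negatives is
$$\widehat L(q,t)=\frac1n\sum_{i=1}^n\Big(-u_{ii}+\log\sum_{j\in I(i)}e^{u_{ij}}\Big).$$
Define $C_\tau=(4+2\min\{m-1,e^{2/\tau}\})/\tau$.

**Theorem 5 (stable contrastive learning).** *Suppose that $\|q_s-q_{s'}\|_\infty\le\beta$ for all neighbors $s,s'$. For every batch size, including $m=n$, with probability at least $1-\delta$,*
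$$|\widehat L(q_S,S)-L(q_S)|\le C_\tau\Big(136\,\beta\log\frac8\delta+\sqrt{\frac{\log(4/\delta)}{2n}}\Big).$$

The proof needs one lemma. Van Elst and Ghoshdastidar [26] bound the first differences of the SimCLR loss by separating the term of the replaced pair from the terms in which it is a negative. We apply their splitting to a derivative of the loss.

**Lemma 7 (mixed differences of InfoNCE).** *For all models $q,q'$, we have $\|\widehat L(q,\cdot)-\widehat L(q',\cdot)\|_\Delta\le C_\tau\|q-q'\|_\infty$.*

*Proof.* Let $c=\|q-q'\|_\infty/\tau$, and let $v_{ij}\in[-c,c]$ be the difference between the two models' logits. Along the segment from $q'$ to $q$, the derivative of $n\widehat L$ is
$$\sum_i\Big(-v_{ii}+\sum_{j\in I(i)}\pi_{ij}v_{ij}\Big),$$
where the softmax weights satisfy $\pi_{ij}\le\pi^*=e^{2/\tau}/(e^{2/\tau}+m-1)$.

Replace example $l$. The term $i=l$ lies in $[-2c,2c]$, so it changes by at most $4c$. For any other $i$ in the same batch,
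$$\sum_j\pi_{ij}v_{ij}=a_i+\pi_{il}(v_{il}-a_i),$$
where $a_i\in[-c,c]$ is the softmax average over $j\ne l$. The value $a_i$ does not depend on example $l$. The second summand lies in $[-\pi^*(c+a_i),\pi^*(c-a_i)]$, an interval of length $2c\pi^*$. Other batches are unaffected.

The derivative thus changes by at most $(4+2(m-1)\pi^*)c\le C_\tau\|q-q'\|_\infty$. Integrating along the segment proves the lemma. ∎

Lemma 7 gives $\gamma\le C_\tau\beta$. Taking $q'=0$, whose loss is constant, gives $M\le C_\tau$. Theorem 5 now follows from Corollary 1.

If the scores are inner products of $w$ with features in the unit ball, and $\|w\|\le1$, then the loss is convex in $w$. In that case Remark 3 applies with $G=C_\tau$.

**Remark 4 (rank-weighted risks).** Let $\widehat L(\ell,t)=\sum_k\omega_k\ell_{(k)}$, where $\ell_{(k)}$ is the $k$-th largest of the per-example losses $\ell(t_j)$ and $c/n\ge\omega_1\ge\dots\ge\omega_n\ge0$. The conditional value at risk at level $\alpha$ has this form with $c=1/\alpha$. This loss is a nonnegative combination, of total weight $\omega_1$, of the sums of the $k$ largest values.

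The sum of the $k$ largest values equals $\max\{\ell(t_j),r_k\}$ plus a term that does not depend on $t_j$. Here $r_k$ is the $k$-th largest of the other values, with $r_n=-\infty$. This maximum is $1$-Lipschitz in $\ell$ for the supremum norm, so
$$\|\widehat L(\ell,\cdot)-\widehat L(\ell',\cdot)\|_\Delta\le2c\,\|\ell-\ell'\|_\infty .$$
Classical uniform stability $\beta$ therefore implies Definition 1 with $\gamma=2c\beta$, although the loss is nonsmooth and has no batch structure.

## 4 Tightness

**The generalization bound.** Among uniformly $\gamma$-stable algorithms with averaged losses in $[0,M]$, the largest $L^p$ generalization gap has order
$$\min\{M,\ \gamma p+M\sqrt{p/n}\}$$
([21]; see also [7]). By Remark 1, these are instances of our setting. Conversely, if $\|\widehat L(w,\cdot)\|_\Delta\le M$ for all $w$, then the gap never exceeds $M$, and Corollary 1 supplies the other term of the minimum. The worst case over all losses with bounded differences therefore equals the worst case over averages, up to universal constants.

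**The three terms of Theorem 3.** Let the data be uniform signs and let $F(s,t)=\frac14s^\top Bt$, so that $\Gamma=\frac14\varepsilon^\top B\varepsilon$. Take $n$ even and $2\le p\le n$.

- If $B$ is the identity, then $\Gamma=\frac14\operatorname{tr}B$.
- If $b_{2i-1,2i}=1$ and all other entries vanish, then $4\Gamma$ is a sum of $n/2$ independent signs, so $\|\Gamma\|_p\asymp\sqrt p\,\|B\|_F$.
- If all entries equal one, then $4\Gamma=(\sum_i\varepsilon_i)^2$, so $\|\Gamma\|_p\asymp p\|B\|_{\rm op}$.

In each case the other two terms are of smaller order when $1\ll p\ll n$. None of the three can be dropped.

**The notion of stability.** Let the data be uniform on $[0,1]$, let $w_s=s$, and define
$$\widehat L(w,t)=1-\frac1n\big|\{w_1,\dots,w_n\}\cap\{t_1,\dots,t_n\}\big|.$$
Then $\|\widehat L(w,\cdot)\|_\Delta\le1$, and replacing a training example changes the loss on any dataset by at most $1/n$. Yet the training loss is $0$ almost surely and the population loss is $1$. Small first differences in both arguments thus do not imply generalization.

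## 5 Discussion and Future Work

We have shown that stable algorithms generalize at the same rate for all losses with bounded differences as they do for averages. Several limitations remain.

**Sampling term.** By (1), the gap equals the fluctuation of the fixed function $\bar F$, up to $O(\gamma\log(8/\delta))$. Any sharper inequality for $\bar F$ can replace McDiarmid's. The population loss throughout is the expectation of the same statistic on a fresh sample of size $n$. Comparing it with an infinite-sample limit requires a separate bias estimate, as in [17] for robust risks.

**Temperature and constants.** Theorem 5 is uniform in the batch size, but for large batches its constant grows like $e^{2/\tau}/\tau$. We do not claim that this dependence is optimal, and we have not optimized the numerical constants.

**Weaker assumptions.** Our bounds on mixed differences hold in the worst case. A version that needs them only on typical samples, in the spirit of [15], could improve the temperature dependence and cover further algorithms. Lemma 2 is a pointwise decomposition, so it may be useful in that setting as well.
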